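# Sharp Finite-Sample Bounds for Every Local Minimizer of Biconvex Biclustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biconvex biclustering fuses the rows and columns of an $n\times p$ matrix while learning a weight for each feature. Its existing error bound is too large to separate the fit from the raw data, and it requires connected affinity graphs that are independent of the noise. We prove an oracle inequality that holds simultaneously for all weights and all affinities, including disconnected and data-dependent ones. In the original setting it reduces the noise term from order $1/n+1/p$ to $\log(np)/(np)$ under a weaker tuning condition. Optimality of the learned weights then gives a still lower tuning threshold, which is sharp on regular expanders. For bounded signals and a sparsity parameter of order $1/p$, we identify the limit of the weights and bound the unweighted error of every local minimizer. With $K_1\times K_2$ biclusters, the noise term of this bound has order $\{K_1K_2+\log(np)\}/(np)+1/n^2$, and the last summand cannot be removed.

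*Keywords:* convex clustering, feature weighting, oracle inequality, edge expansion, non-convex optimization

## 1 Introduction

Biclustering looks for groups of observations and groups of features on which a data matrix is roughly constant. Searching over partitions is a combinatorial problem, which makes convex relaxations attractive. Convex clustering merges rows through a fusion penalty (Hocking et al. 2011, Chi & Lange 2015), and convex biclustering adds a second penalty for the columns (Chi et al. 2017). For affinity matrices $\Phi$ and $\Psi$, the combined penalty is the seminorm

$$P(V)=P_\Phi(V)+P_\Psi(V^\top),\qquad P_\Phi(V)=\sum_{i<j}\sqrt{\Phi_{ij}}\,\|V_{i\cdot}-V_{j\cdot}\|_2 .$$

Building on the feature weights of Witten & Tibshirani (2010) and Chakraborty & Xu (2023), Rosen, Chi & Xu (2026) introduced biconvex biclustering (BCBC). For $\gamma>0$ and $\lambda\ge0$, it minimizes

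$$F(V,w)=\gamma P(V)+\frac12\sum_{\ell=1}^p(w_\ell^2+\lambda w_\ell)\|X_{\cdot\ell}-V_{\cdot\ell}\|_2^2 \tag{1}$$

over matrices $V$ and probability vectors $w$. Their Theorem 1 takes $X=U+E$ with sub-Gaussian noise, and connected graphs $\Phi,\Psi$ that are independent of $E$. With $\eta$ denoting algebraic connectivity, it assumes

$$\gamma>\sigma(1+\lambda)\max\Big\{\sqrt{p\log(p\|\Phi\|_0)/\eta(\Phi)},\ \sqrt{n\log(n\|\Psi\|_0)/\eta(\Psi)}\Big\}. \tag{2}$$

It concludes that, with high probability, a local minimizer $(\hat U,\hat w)$ satisfies

$$\frac{\|\hat U-U\|_{\hat a}^2}{2np}\le\frac{\sigma^2(1+\lambda)}2\Bigg[\frac1n+\frac1p+\sqrt{\frac{\log(np)}{np^2}}+\sqrt{\frac{\log(np)}{n^2p}}\Bigg]+\frac{2\gamma}{np}P(U), \tag{3}$$

where $\hat a_\ell=\hat w_\ell^2+\lambda\hat w_\ell$ and $\|V\|_a^2=\sum_\ell a_\ell\|V_{\cdot\ell}\|_2^2$.

The decay in (3) comes from its normalization. The weights $\hat a_\ell$ sum to at most $1+\lambda$, and the weighted mean squared error per entry is

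$$\operatorname{Err}(\hat U,\hat w)=\frac{\|\hat U-U\|_{\hat a}^2}{n\|\hat a\|_1}.$$

On this scale the bound (3) always exceeds $\sigma^2$, the error level of $X$ itself. It therefore leaves open whether BCBC removes any noise. It also does not control $\hat w$ or the unweighted error, and it excludes affinities computed from $X$.

Related bounds concern objectives other than (1). Tan & Witten (2015) and Chi et al. (2020) study convex clustering and co-clustering, and Chakraborty & Xu (2023) bound a weighted error for squared row penalties. Lin & Zhang (2024) and Koo & Molstad (2026) allow general graphs in low-rank and angle-based clustering. Dunlap & Mourrat (2022) analyze a particular data-dependent kernel. The closest successor to (3) is Rosen & Xu (2026), on convex clustering without feature weights. They allow a connected data-dependent graph, with a noise term of order $1/n$ and a condition on $\gamma$ that involves the unobserved noise.

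We strengthen (3) in three steps. Theorem 1 removes the independence and connectivity assumptions and improves both the rate and the tuning condition. Its key observation is that the noise term is a sublinear function of the weights, so arbitrary weights reduce to subsets of features. Theorem 2 uses optimality in $w$ to show that no column is interpolated once $\gamma$ exceeds a threshold proportional to $\sqrt{(1+\lambda)(\lambda+1/p)}$. This yields bounds for the unweighted error and for $\hat w$. Theorem 3 gives corresponding lower bounds.

Section 2 sets up the model and the measures of connectivity. Sections 3 and 4 state the upper and lower bounds, and the appendices contain the proofs. We write $V_{i\cdot}$ and $V_{\cdot\ell}$ for rows and columns, $\langle\cdot,\cdot\rangle_a$ for the bilinear form of $\|\cdot\|_a$, and $e_\ell$ for a coordinate vector. Throughout, $n,p\ge3$, $\delta\in(0,1)$, and

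$$L=\log(np/\delta),\qquad \bar\lambda=\lambda+1/p .$$

Every feasible weight vector satisfies $\bar\lambda\le\|\hat a\|_1\le1+\lambda$.

## 2 Model and Affinity Graphs

Let $X=U+E$, where $U$ is fixed and the entries of $E$ are independent with $\mathbb E e^{tE_{i\ell}}\le e^{\sigma^2t^2/2}$ for all real $t$.

Call $(\hat U,\hat w)$ a *partial minimizer* if $\hat U$ minimizes $F(\cdot,\hat w)$. Call it *stationary* if $\hat w$ also minimizes $F(\hat U,\cdot)$ over the simplex. Since $F$ is convex in each block, every local minimizer is stationary, as is every critical point found by the algorithm of Rosen, Chi & Xu (2026).

A good affinity graph has weak links between clusters and hence small algebraic connectivity. As in the recovery conditions of Sun et al. (2021), we measure connectivity within groups instead. For a partition $\mathcal R$ of the rows, let $\Pi_{\mathcal R}$ be the projection that averages within its blocks. Let $\nabla_\Phi$ have rows $\sqrt{\Phi_{ij}}(e_i-e_j)^\top$ for $i<j$. Define

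$$\kappa(\Phi,\mathcal R)=\inf\{t\ge0:\ \|(I-\Pi_{\mathcal R})y\|_1\le t\|\nabla_\Phi y\|_1\text{ for all }y\},$$

$$\rho(\Phi,\mathcal R)=\inf\{\max_e\|T_{\cdot e}\|_2:\ T\nabla_\Phi=I-\Pi_{\mathcal R}\},$$

with $\inf\emptyset=\infty$. The second quantity adapts the inverse scaling factor of Hütter & Rigollet (2016).

Both quantities vanish for the partition into singletons. Otherwise, let $\eta$ and $h$ be the smallest algebraic connectivity and edge expansion among the subgraphs induced by non-singleton blocks. The edge expansion of a block $G$ is the minimum of $|S|^{-1}\sum_{i\in S,j\in G\setminus S}\sqrt{\Phi_{ij}}$ over $S\subset G$ with $0<|S|\le|G|/2$. Lemma 1 shows that

$$\kappa\le2/h,\qquad\rho\le\eta^{-1/2},\qquad\kappa\le\sqrt n\,\rho. \tag{4}$$

To cover fixed and data-dependent graphs together, fix any nonrandom reference pair $(\Phi_0,\mathcal R_0)$, which may depend on $U$. For a row partition $\mathcal R$ with $K_1$ blocks and a column partition $\mathcal C$ with $K_2$ blocks, set:

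- $b=0$ if $\mathcal R=\mathcal R_0$, and $b=n\log K_1$ otherwise;
- $\theta_1=\min\{\kappa(\Phi,\mathcal R),\rho(\Phi,\mathcal R)\}$ if $(\Phi,\mathcal R)=(\Phi_0,\mathcal R_0)$, and $\theta_1=\kappa(\Phi,\mathcal R)$ otherwise;
- $\theta_2=\min\{\kappa(\Psi,\mathcal C),\rho(\Psi,\mathcal C)\}$.

Finally, put

$$\Gamma_1=2\sigma\theta_1\sqrt L,\qquad\Gamma_2=7\sigma\theta_2\sqrt{K_1+b+L}.$$

The partitions are used only in the analysis, and $U$ need not be constant on their blocks.

## 3 Finite-Sample Bounds

### 3.1 Arbitrary Weights and Affinities

The first bound depends on the effective number of features, $\hat s=\|\hat a\|_1/\|\hat a\|_\infty\in[1,p]$, through

$$\Lambda(s)=K_1\min(K_2,s)+b+s\log(eK_2p/s)+\log(1/\delta).$$

**Theorem 1.** *With probability at least $1-\delta$, the following holds simultaneously for all $\Phi,\Psi,\gamma,\lambda$, all partial minimizers $(\hat U,\hat w)$ of (1), and all partitions $\mathcal R,\mathcal C$. If $\gamma\ge\|\hat a\|_2\max(\Gamma_1,\Gamma_2)$, then*

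$$\|\hat U-U\|_{\hat a}^2\le\inf_V\big\{\|V-U\|_{\hat a}^2+4\gamma P(V)\big\}+12\sigma^2\|\hat a\|_\infty\Lambda(\hat s). \tag{5}$$

The statement covers cross-validated hyperparameters, nearest-neighbor affinities, and fixed points of Adaptive BCBC, which recomputes the affinities from the fit. Singleton partitions meet the condition for every $\gamma$, and larger $\gamma$ admits coarser partitions.

Uniform weights give convex biclustering. The noise term, rescaled to the Frobenius norm, is then of order $\sigma^2\{K_1K_2+n\log K_1+p\log(eK_2)\}$ for fixed $\delta$ and data-dependent partitions. This is the minimax rate of Gao et al. (2016) when $K_1,K_2\ge2$ and $\log K_1\asymp\log K_2$.

**Corollary 1.** *Let $\Phi$ and $\Psi$ be connected, with $\Phi$ independent of $E$. With probability at least $1-1/(np)$, every local minimizer for which*

$$\gamma\ge11\sigma\|\hat a\|_2\sqrt{\log(np)/\min\{\eta(\Phi),\eta(\Psi)\}}$$

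*satisfies*

$$\frac{\|\hat U-U\|_{\hat a}^2}{2np}\le18\sigma^2\|\hat a\|_1\frac{\log(np)}{np}+\frac{2\gamma}{np}P(U).$$

*If $\Phi$ depends on $E$, the same holds with $\eta(\Phi)/n$ in place of $\eta(\Phi)$.*

Since $\|\hat a\|_2\le\|\hat a\|_1\le1+\lambda$, this implies the theorem of Rosen, Chi & Xu (2026) whenever $\min(n,p)\ge200$. The factors $\sqrt p$ and $\sqrt n$ have disappeared from (2), and the noise contribution to $\operatorname{Err}$ is at most $36\sigma^2\log(np)/n$.

### 3.2 Stationary Points

Theorem 1 must guard against weights concentrated on one feature. A stationary point can have such weights, for small $\lambda$, only if it fits that feature almost exactly. Ruling this out requires much less fusion. Let $v_\ell=n^{-1}\mathbb E\|E_{\cdot\ell}\|_2^2$, and assume that for some $B\ge1$

$$\max_{i,\ell}|U_{i\ell}|\le B\sigma,\qquad\min_\ell v_\ell\ge\sigma^2/B. \tag{6}$$

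Let $w^*$ minimize $\sum_\ell(w_\ell^2+\lambda w_\ell)v_\ell$ over the simplex, and put $\xi=\min\{\kappa(\Phi,\mathcal R),\theta_1\sqrt L\}$.

**Theorem 2.** *Assume (6), and fix $\lambda$ and partitions $\mathcal R=\mathcal R_0$ and $\mathcal C$. There are constants $C_0,C$ depending only on $B$ such that, if $n\ge C_0(K_1+L)$, the following holds with probability at least $1-2\delta$. For all affinities with $\Psi$ connected, all $\gamma>0$ with*

$$\gamma\ge C_0\sigma\Big\{\xi\sqrt{(1+\lambda)\bar\lambda}+\theta_1\sqrt L\,\bar\lambda\Big\}, \tag{7}$$

*and all stationary points $(\hat U,\hat w)$:*

*(a) The weighted error satisfies*

$$\operatorname{Err}(\hat U,\hat w)\le C\Big\{\sigma^2\frac{K_1+L}n+\frac{\gamma P(U)}{n\bar\lambda}\Big\}.$$

*(b) If also $\lambda\le1/(C_0p)$ and $\gamma\ge C_0p^{-3/2}\Gamma_2$, then*

$$\frac{\|\hat U-U\|_F^2}{np}\le C\sigma^2r,\qquad\|\hat w-w^*\|_1^2\le C\Big(r+\frac1n\Big),$$

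*where*

$$r=\frac{K_1K_2+L}{np}+\frac1{n^2}+\frac{p\gamma P(U)}{n\sigma^2}.$$

Rosen, Chi & Xu (2026) describe $1/p$ as the working scale of $\lambda$. At that scale, for a fixed connected $\Phi$ and $\delta=1/(np)$, the threshold (7) is lower than (2) by a factor of order at least $p$.

Part (b) shows what the weights estimate in this regime. They rank features by noise variance, and $w^*$ does not involve $U$. Informative features are favored when the columns are on a common scale, because a stronger signal then leaves a smaller noise variance.

For the Gaussian kernel, the term involving $P(U)$ can be made negligible.

**Corollary 2.** *Assume (6), with all noise entries of variance $v$, and let $U$ be constant on the blocks of $\mathcal R\times\mathcal C$. Suppose that rows in different blocks have squared distance at least $\epsilon p\sigma^2$, and columns in different blocks at least $\epsilon n\sigma^2$. Take $\tau\ge20L/(\epsilon\sigma^2)$ and*

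$$\sqrt{\Phi_{ij}}=e^{-\tau\|X_{i\cdot}-X_{j\cdot}\|_2^2/p},\qquad\sqrt{\Psi_{k\ell}}=e^{-\tau\|X_{\cdot k}-X_{\cdot\ell}\|_2^2/n},\qquad\omega=e^{-\tau(2v+\epsilon\sigma^2/4)}.$$

*For a large enough $C=C(B)$, suppose that $C\sqrt{L/\min(n,p)}\le\epsilon\le1$, $n\ge C(K_1+L)$, $\lambda\le1/(Cp)$ and $C\sqrt n\le\gamma\omega/\sigma\le(np)^5$. Then, with probability at least $1-3\delta$, every stationary point satisfies*

$$\frac{\|\hat U-U\|_F^2}{np}\le C\sigma^2\Big\{\frac{K_1K_2+L}{np}+\frac1{n^2}\Big\}.$$

## 4 Lower Bounds

The term $K_1K_2/(np)$ is the cost of estimating the block means even when the partitions are known. The next result addresses the tuning threshold, the other noise terms, and the restriction on $\lambda$.

**Theorem 3.** *(a) Let $E$ have independent $N(0,\sigma^2)$ entries and let $\max|U_{i\ell}|\le B\sigma$. There are $c,C>0$ depending only on $B$ with the following property. Let $n\ge CL$, let $\Phi$ be fixed with $\sum_{j\ne i}\sqrt{\Phi_{ij}}=d$ for every $i$, and let $\Psi$ be connected with $\max_k\sum_{\ell\ne k}\sqrt{\Psi_{k\ell}}\le cd\sqrt n$. With probability at least $1-\delta$, whenever*

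$$0<\gamma\le c\,\frac\sigma d\sqrt{(1+\lambda)\bar\lambda},$$

*the objective (1) has a local minimizer with $\max_\ell\hat w_\ell>1/2$ and $\operatorname{Err}\ge\sigma^2/2$.*

*In (b)–(d), the noise entries equal $-1$ and $2$ with probabilities $2/3$ and $1/3$, both graphs are fixed and connected, and $\gamma$ is sufficiently large.*

*(b) Let $U=0$, $\lambda=0$ and $p\ge456n$. With probability at least $1/2$, every stationary point has $\|\hat U-U\|_F^2/(np)\ge c/n^2$, for an absolute constant $c>0$.*

*(c) Let $U=0$ and $\lambda=n$. For every large $p$ and all $n\ge n_0(p)$, with probability at least $1/2$, every global minimizer has $\operatorname{Err}\ge\log(p)/(16n)$.*

*(d) Let $p$ be even and $\lambda\ge2/p$. Let $U$ equal $0$ on the first half of the columns and $10$ on the second. Let $\Psi$ consist of two connected halves joined by one edge. Then some local minimizer has $\|\hat U-U\|_F^2/(np)\ge32$. The required size of $\gamma$ does not depend on the weight of the joining edge.*

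Suppose that the blocks of the graph in (a) have edge expansion of order $d$. By (4), condition (7) then matches (a) up to constants if $\bar\lambda L\le1+\lambda$, and up to a factor $\sqrt L$ for every $\lambda$.

Part (b) shows that the $1/n^2$ term is a real cost of learning the weights. Under skewed noise, a column's residual variance is correlated with its mean. Carroll & Cline (1988) found the same mechanism in weighted least squares with estimated weights.

Part (c) shows that the $\log p$ term in (5) is necessary. In (d), $\gamma P(U)$ can be made arbitrarily small, so Theorem 2(b) requires $\lambda=O(1/p)$.

## 5 Discussion

Learning feature weights has three costs: a logarithmic selection term, a squared bias of order $1/n^2$, and a minimum amount of fusion below which a local minimizer can overfit one feature. Apart from these, all local minimizers estimate well when the affinities are strong within clusters and weak between them.

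Our bounds apply to the affinities that Adaptive BCBC produces, but we have not shown that its updates make $P(U)$ small. For $\lambda\ge2/p$, Theorem 3(d) shows that an unweighted guarantee would have to single out particular local minimizers, for instance through initialization. Both questions remain open.

## Appendix A. Results for General Affinity Graphs

Write $\Pi=\Pi_{\mathcal R}$ and $Z=\Pi E$.

**Lemma 1 (Within-Block Variation).** *The inequalities (4) hold. For every matrix $V$ with $n$ rows, whenever the constants are finite,*

$$\sum_i\|[(I-\Pi)V]_{i\cdot}\|_2\le\kappa P_\Phi(V),\qquad\|(I-\Pi)V\|_F\le\min(\kappa,\rho)P_\Phi(V).$$

*Proof.* Apply the definition of $\kappa$ to $y=Vg$, with $g$ standard Gaussian, and take expectations. This gives the first inequality, and hence the second with $\kappa$. For $\rho$, apply the triangle inequality to $(I-\Pi)V=\sum_eT_{\cdot e}(\nabla_\Phi V)_{e\cdot}$. The case of one column gives $\kappa\le\sqrt n\rho$.

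Let $\nabla_0$ be $\nabla_\Phi$ with its between-block rows set to zero. Then $T=\nabla_0^\dagger$ satisfies $T\nabla_\Phi=\nabla_0^\dagger\nabla_0=I-\Pi$ when $\eta>0$, and its operator norm is $\eta^{-1/2}$. Thus $\rho\le\eta^{-1/2}$.

On a block $G$, let $y$ have mean $\bar y$, median $m$ and level sets $S_t=\{i\in G:y_i>t\}$. The usual coarea argument gives

$$\sum_{i\in G}|y_i-\bar y|\le2\sum_{i\in G}|y_i-m|=2\int\min(|S_t|,|G\setminus S_t|)\,dt\le\frac2h\sum_{i<j\in G}\sqrt{\Phi_{ij}}\,|y_i-y_j|.$$

Summing over blocks gives $\kappa\le2/h$. ∎

For $a\in[0,\infty)^p$, define

$$Q(a)=\sup_H\{2\langle E,H\rangle_a-\|H\|_a^2\},$$

where $H$ ranges over matrices constant on the blocks of $\mathcal R\times\mathcal C$. Let $\bar Z_{\cdot\ell}$ be the $a$-weighted mean of the columns of $Z$ in the block containing $\ell$, or zero if that block has no weight. Then $\langle E-\bar Z,H\rangle_a=0$ for every such $H$, so, with $0/0=0$,

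$$Q(a)=\|\bar Z\|_a^2=\sum_{J\in\mathcal C}\frac{\|\sum_{\ell\in J}a_\ell Z_{\cdot\ell}\|_2^2}{\sum_{\ell\in J}a_\ell}. \tag{8}$$

We use the Gaussian linearization of Hsu et al. (2012). Let $M$ be a fixed linear map of operator norm at most one and rank at most $k$. For an independent standard Gaussian $g$,

$$\mathbb E\,e^{\|M(E)\|_2^2/(4\sigma^2)}=\mathbb E\,e^{\langle M^\top g,E\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{\|M^\top g\|_F^2/4}\le2^{k/2}. \tag{9}$$

Hence $\|M(E)\|_2^2\le4\sigma^2(k/2+x)$ with probability at least $1-e^{-x}$.

**Lemma 2 (Uniformity over Weights).** *With probability at least $1-\delta/2$, for all partitions and all nonzero $a\ge0$,*

$$Q(a)\le12\sigma^2\|a\|_\infty\Lambda(\|a\|_1/\|a\|_\infty),\qquad\max_\ell\|Z_{\cdot\ell}\|_2^2\le12\sigma^2(K_1+b+L).$$

*Proof.* First take $a=\mathbf 1_S$ with $|S|=m\ge1$, and suppose that $\mathcal C$ splits $S$ into $j\le\min(K_2,m)$ parts. Then $Q(\mathbf 1_S)$ is the squared norm of a projection of $E$ of rank $K_1j$. For given $\mathcal R,m,j$, there are at most $\binom pmj^m\le(ejp/m)^m$ such projections. Apply (9) to each, with

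$$x=b+K_1+m\log(ejp/m)+m+j+\log(1/\delta).$$

At most $K^n$ row partitions have $K$ blocks, so $\sum_{\mathcal R}e^{-b-K_1}\le e^{-1}+(e-1)^{-1}<1$. The total failure probability is therefore at most $\delta(e-1)^{-2}<\delta/2$. Since $j\le m\le m\log(ejp/m)$, outside this failure event

$$Q(\mathbf 1_S)\le12\sigma^2\Lambda(|S|)$$

for all nonempty $S$ and all partitions. Taking $S=\{\ell\}$ and $K_2=1$ proves the second claim.

For general $a$, write $a=\int_0^{\|a\|_\infty}\mathbf 1_{S_t}\,dt$ with $S_t=\{\ell:a_\ell>t\}$. Because $Q$ is a supremum of linear functions of $a$,

$$Q(a)\le\int_0^{\|a\|_\infty}Q(\mathbf 1_{S_t})\,dt\le12\sigma^2\int_0^{\|a\|_\infty}\Lambda(|S_t|)\,dt.$$

The function $\Lambda$ is concave and $\int|S_t|\,dt=\|a\|_1$, so Jensen's inequality finishes the proof. ∎

**Lemma 3 (Noise Decomposition).** *With probability at least $1-\delta$, the conclusions of Lemma 2 hold and, for all affinities and partitions with $\Gamma_1,\Gamma_2<\infty$, all $a\ge0$ and all matrices $\Delta$,*

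$$2\langle E,\Delta\rangle_a-\|\Delta\|_a^2\le Q(a)+2\|a\|_2\{\Gamma_1P_\Phi(\Delta)+\Gamma_2P_\Psi(\Delta^\top)\}. \tag{10}$$

*Proof.* If $\rho_0=\rho(\Phi_0,\mathcal R_0)$ is finite, let $T$ attain it. The bounds

$$\max_{i,\ell}|E_{i\ell}|\le2\sigma\sqrt L,\qquad\max_{e,\ell}|(T^\top E)_{e\ell}|\le2\sigma\rho_0\sqrt L$$

fail with probability at most $pn(n+1)e^{-2L}\le\delta/2$. Work on the event where they and Lemma 2 hold. Put $A=\operatorname{diag}(a)$ and split $E=(E-Z)+(Z-\bar Z)+\bar Z$.

Every row of $EA$ has norm at most $2\sigma\sqrt L\|a\|_2$. By Lemma 1,

$$\langle E-Z,\Delta\rangle_a=\langle EA,(I-\Pi)\Delta\rangle\le2\sigma\sqrt L\,\|a\|_2\,\kappa P_\Phi(\Delta).$$

For the reference pair, this inner product also equals $\langle T^\top EA,\nabla_\Phi\Delta\rangle$, which gives the same bound with $\rho_0$ in place of $\kappa$. It is thus at most $\|a\|_2\Gamma_1P_\Phi(\Delta)$.

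The columns of $(Z-\bar Z)A$ sum to zero within each block of $\mathcal C$. Hence, by Lemma 1 applied to $\Delta^\top$,

$$\langle Z-\bar Z,\Delta\rangle_a=\langle(Z-\bar Z)A,\Delta(I-\Pi_{\mathcal C})\rangle\le2\max_\ell\|Z_{\cdot\ell}\|_2\,\|a\|_2\,\theta_2P_\Psi(\Delta^\top).$$

This is at most $\|a\|_2\Gamma_2P_\Psi(\Delta^\top)$, by Lemma 2 and $2\sqrt{12}<7$.

Finally, $2\langle\bar Z,\Delta\rangle_a-\|\Delta\|_a^2\le\|\bar Z\|_a^2=Q(a)$. ∎

## Appendix B. Proof of Theorem 1

We start from the first-order inequality used for sharp oracle bounds by Dalalyan et al. (2017) and Hütter & Rigollet (2016). Since $\hat U$ minimizes the convex function $F(\cdot,\hat w)$, every $V$ satisfies

$$\langle X-\hat U,V-\hat U\rangle_{\hat a}\le\gamma\{P(V)-P(\hat U)\}. \tag{11}$$

Put $\Delta=\hat U-V$. We have $2\langle\hat U-U,\Delta\rangle_{\hat a}=\|\hat U-U\|_{\hat a}^2+\|\Delta\|_{\hat a}^2-\|V-U\|_{\hat a}^2$ and $P(\hat U)\ge P(\Delta)-P(V)$. Substituting into (11) gives

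$$\|\hat U-U\|_{\hat a}^2\le\|V-U\|_{\hat a}^2+4\gamma P(V)+\big\{2\langle E,\Delta\rangle_{\hat a}-\|\Delta\|_{\hat a}^2-2\gamma P(\Delta)\big\}.$$

On the event of Lemma 3, the condition on $\gamma$ bounds the braces by $Q(\hat a)$. Thus

$$\|\hat U-U\|_{\hat a}^2\le\|V-U\|_{\hat a}^2+4\gamma P(V)+Q(\hat a), \tag{12}$$

and Lemma 2 gives (5). ∎

*Proof of Corollary 1.* Condition on $\Phi$ and take $\Phi_0=\Phi$, one-block partitions, $V=U$ and $\delta=1/(np)$. Then $L=2\log(np)$. By (4) and $np\ge9$, both $\Gamma_1$ and $\Gamma_2$ are at most $11\sigma\sqrt{\log(np)/\min\{\eta(\Phi),\eta(\Psi)\}}$. Since $\Lambda(s)/s$ is decreasing,

$$\|\hat a\|_\infty\Lambda(\hat s)\le\|\hat a\|_1\Lambda(1)\le3\|\hat a\|_1\log(np).$$

For data-dependent $\Phi$, take any $\Phi_0$ and use $\theta_1\le\kappa\le\sqrt{n/\eta(\Phi)}$. ∎

## Appendix C. Proof of Theorem 2

Rescale $X$, $V$ and $\gamma$ so that $\sigma=1$. The constants $c,C$ below depend only on $B$, and $C_0$ is chosen last. Write

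$$\Delta=\hat U-U,\qquad R=X-\hat U,\qquad D_\ell=\|R_{\cdot\ell}\|_2^2,\qquad\zeta_\ell=\|E_{\cdot\ell}\|_2^2/n-v_\ell .$$

Bernstein's inequality (Vershynin 2018, Theorem 2.8.1) gives $\mathbb P(|\zeta_\ell|>t)\le2e^{-cn\min(t,t^2)}$. Consequently $\mathbb E e^{cn\min(\zeta_\ell^2,1)}\le2$ for a smaller $c$. Also, $\mathbb EE_{i\ell}^4\le16$, $v_\ell\ge1/B$ and Hölder's inequality give $\mathbb E\|E_{\cdot\ell}\|_1\ge2c_0n$ for some $c_0=c_0(B)>0$.

By these facts, Hoeffding's inequality and independence of the columns, each of the following fails with probability at most $e^{-L}\le\delta/9$ when $n\ge C_0L$:

$$\max_\ell|\zeta_\ell|\le\frac1{2B},\qquad\sum_\ell\min(\zeta_\ell^2,1)\le C\frac{p+L}n,\qquad\min_\ell\|E_{\cdot\ell}\|_1\ge c_0n. \tag{13}$$

We work on (13) and the event of Lemma 3. Step 5 adds two more events with failure probability at most $e^{-L}$ each, so the total is at most $2\delta$.

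**Step 1: The fit is bounded.** By (6) and (13), all columns of $X$ lie in the closed ball of radius $(B+2)\sqrt n$ about the origin. Project each column of $\hat U$ onto this ball. This multiplies each column by a number in $[0,1]$, so $P_\Phi$ does not increase. Projection is nonexpansive, so no term of $P_\Psi$ or of the loss increases.

Projection also strictly shortens the distance from an exterior point to any point of the ball. If an exterior column had positive weight, the loss would strictly decrease. So all columns of positive weight lie in the ball. If any other column were exterior, connectivity of $\Psi$ would give an edge leaving the ball, and $P_\Psi$ would strictly decrease. Thus all columns lie in the ball, and with $C_1=4(B+2)^2$,

$$D_\ell\le C_1n,\qquad\|\Delta_{\cdot\ell}\|_2^2\le C_1n\qquad\text{for all }\ell. \tag{14}$$

If $\gamma P(U)>\bar\lambda n$, then $r>1$, and all claims follow from (14) and $\|\hat w-w^*\|_1\le2$. Assume from now on that $\gamma P(U)\le\bar\lambda n$.

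**Step 2: No column is interpolated.** Comparing $\hat w$ with uniform weights gives

$$\|R\|_{\hat a}^2\le\frac{\bar\lambda}p\sum_\ell D_\ell\le C_1\bar\lambda n. \tag{15}$$

By (14), $\|\Delta\|_{\hat a}^2\le C_1(1+\lambda)n$. So (11) with $V=U$ yields

$$\gamma P(\Delta)\le2\gamma P(U)+\|R\|_{\hat a}\|\Delta\|_{\hat a}\le(C_1+2)\,n\sqrt{(1+\lambda)\bar\lambda}.$$

Condition (7) now gives $\xi P(\Delta)\le(C_1+2)n/C_0$. Lemma 2 gives $\|Z_{\cdot\ell}\|_2^2\le12n/C_0$.

If $\xi=\kappa(\Phi,\mathcal R)$, take $\ell_1$ norms in $E_{\cdot\ell}=Z_{\cdot\ell}+(I-\Pi)R_{\cdot\ell}+(I-\Pi)\Delta_{\cdot\ell}$ to get

$$c_0n\le\sqrt n\,\|Z_{\cdot\ell}\|_2+\sqrt{nD_\ell}+\xi P(\Delta).$$

If $\xi=\theta_1\sqrt L$, apply (10) with $a=e_\ell$ and singleton column blocks to get

$$\frac n{2B}-D_\ell\le\|E_{\cdot\ell}\|_2^2-D_\ell\le\|Z_{\cdot\ell}\|_2^2+4\xi P(\Delta).$$

In either case, for large $C_0$ and $c_1=\min\{c_0^2/4,1/(4B)\}$,

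$$D_\ell\ge c_1n\qquad\text{for all }\ell. \tag{16}$$

**Step 3: Part (a).** Together, (15) and (16) give $\|\hat a\|_2\le\|\hat a\|_1\le C_1\bar\lambda/c_1$. The second term of (7) therefore ensures $\gamma\ge\|\hat a\|_2\Gamma_1$. Use (12) with $V=U$ and singleton column blocks, for which $\Gamma_2=0$ and

$$Q(\hat a)=\sum_\ell\hat a_\ell\|Z_{\cdot\ell}\|_2^2\le12\|\hat a\|_1(K_1+L).$$

Dividing by $n\|\hat a\|_1$ and using $\|\hat a\|_1\ge\bar\lambda$ proves (a).

**Step 4: The weights.** Assume now the conditions of (b), so that $\lambda p\le c_1/C_1$. For $x\in[c_1,C_1]^p$, let $W(x)$ minimize $\sum_\ell(w_\ell^2+\lambda w_\ell)x_\ell$ over the simplex. The optimality conditions are

$$(2W_\ell+\lambda)x_\ell\ge\mu,\quad\text{with equality if }W_\ell>0. \tag{17}$$

Some coordinate is at least $1/p$, so $\mu\ge2c_1/p>\lambda C_1$. Hence no coordinate vanishes, and we obtain a special case of the weight formula of Chakraborty & Xu (2023):

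$$W_\ell(x)=\Big(1+\frac{\lambda p}2\Big)\frac{x_\ell^{-1}}{\sum_kx_k^{-1}}-\frac\lambda2\ \in\ \Big[\frac cp,\frac Cp\Big].$$

The Jacobian of $W$ is a diagonal matrix with entries $O(1/p)$ plus a matrix with entries $O(1/p^2)$. So $W$ is $(C/p)$-Lipschitz in the Euclidean norm on the cube.

We have $\hat w=W(D/n)$ and $w^*=W(v)$. By (13) and (14), $|D_\ell/n-v_\ell|\le|\zeta_\ell|+C\|\Delta_{\cdot\ell}\|_2/\sqrt n$. Therefore

$$p^2\|\hat w-w^*\|_2^2\le C\,\frac{p+L+\|\Delta\|_F^2}n. \tag{18}$$

Put $a_\ell^*=(w_\ell^*)^2+\lambda w_\ell^*$ and $u=p^2(\hat a-a^*)$. All entries of $p^2\hat a$ and $p^2a^*$ lie in $[c,C]$. Thus $\|u\|_\infty\le C$, and factoring the difference gives $\|u\|_2\le Cp\|\hat w-w^*\|_2$.

**Step 5: Part (b).** Since $\|\hat a\|_2\le Cp^{-3/2}$, we have $\gamma\ge\|\hat a\|_2\Gamma_2$ for the given partition $\mathcal C$. Let $Z_J$ be the submatrix of $Z$ with columns in $J$. By (8) and (12),

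$$\|\Delta\|_F^2\le C\Bigg\{p^2\gamma P(U)+\sum_{J\in\mathcal C}\frac{\|Z_J\,p^2a_J^*\|_2^2}{|J|}+\sum_{J\in\mathcal C}\frac{\|Z_J\|_{\rm op}^2\|u_J\|_2^2}{|J|}\Bigg\}. \tag{19}$$

The first sum is $\|M(E)\|_2^2$ for a fixed linear map $M$ of rank at most $K_1K_2$ and norm at most $C$. By (9), it is at most $C(K_1K_2+L)$ with probability at least $1-e^{-L}$.

For the second sum, take a $1/2$-net $N_J$ of the unit sphere of $\mathbb R^J$ with at most $5^{|J|}$ points. Then $\|Z_J\|_{\rm op}\le2\max_{y\in N_J}\|Z_Jy\|_2$, so (9) gives

$$\mathbb E\,e^{\|Z_J\|_{\rm op}^2/16}\le5^{|J|}2^{K_1/2}\le e^{2|J|+K_1}.$$

The variables $Y_J=(\|Z_J\|_{\rm op}^2/16-2|J|-K_1)_+$ are thus independent with $\mathbb Ee^{Y_J}\le2$. With probability at least $1-e^{-L}$, their sum is at most $K_2+L$. The second sum in (19) is then at most

$$32\|u\|_2^2+16\|u\|_\infty^2(K_1K_2+K_2+L).$$

Combining these bounds with (18),

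$$\|\Delta\|_F^2\le C\Big\{p^2\gamma P(U)+K_1K_2+L+\frac pn\Big\}+\frac Cn\|\Delta\|_F^2.$$

Since $n\ge C_0$, the last term can be absorbed on the left. Dividing by $np$ proves the first bound in (b). The second follows from (18) and $\|\hat w-w^*\|_1^2\le p\|\hat w-w^*\|_2^2$. ∎

*Proof of Corollary 2.* The entries of $X_{i\cdot}-X_{j\cdot}$ are independent with sub-Gaussian norm at most $C'\sigma$, where $C'=C'(B)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$\Big|\frac{\|X_{i\cdot}-X_{j\cdot}\|_2^2}p-2v-\frac{\|U_{i\cdot}-U_{j\cdot}\|_2^2}p\Big|\le\frac{\epsilon\sigma^2}4\qquad\text{for all }i\ne j,$$

and likewise for columns. The square-rooted affinities are then at least $\omega$ within blocks, and at most $\omega e^{-\tau\epsilon\sigma^2/2}\le\omega(np)^{-10}$ between blocks.

By (4), $\xi,\theta_1,\theta_2\le2/\omega$, so $\gamma\omega/\sigma\ge C\sqrt n$ implies both tuning conditions of Theorem 2. Moreover $P(U)\le2B\sigma\omega(np)^{-8}$, so $p\gamma P(U)/n\le2B\sigma^2/(np)$. Apply Theorem 2(b). ∎

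## Appendix D. Proof of Theorem 3

**Part (a).** Take $\sigma=1$. The function $\operatorname{TV}(y)=\|\nabla_\Phi y\|_1$ is $d\sqrt n$-Lipschitz. Since $\mathbb E|N(\mu,2)|\ge2/\sqrt\pi$ for every $\mu$, we have $\mathbb E\operatorname{TV}(X_{\cdot\ell})\ge nd/\sqrt\pi$. By Gaussian concentration and $n\ge CL$, with probability at least $1-\delta$, all columns satisfy

$$\operatorname{TV}(X_{\cdot\ell})\ge nd/2,\qquad0.9\sqrt n\le\|E_{\cdot\ell}\|_2\le2\sqrt n.$$

Relabel so that the first column minimizes $\operatorname{TV}(X_{\cdot\ell})$, and call the minimum $t_0$. Set

$$r_1=\sqrt n/20,\qquad r_0=r_1\sqrt{\bar\lambda/(1+\lambda)}\le r_1.$$

Let $(\hat U,\hat w)$ minimize $F$ under the additional constraint $\|X_{\cdot1}-V_{\cdot1}\|_2\le r_0$. The minimum exists because connectivity of $\Psi$ makes the sublevel sets compact. Write $R=X-\hat U$. We show that the constraint is inactive.

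Comparison with $(X_{\cdot1}e_1^\top,e_1)$, which has zero loss, gives

$$P(\hat U)\le t_0+c(B+2)nd\le1.2\,t_0$$

for $c\le1/\{10(B+2)\}$. If some $k\ne1$ had $\|R_{\cdot k}\|_2\le r_1$, then

$$P(\hat U)\ge\frac{\operatorname{TV}(\hat U_{\cdot1})+\operatorname{TV}(\hat U_{\cdot k})}{\sqrt2}\ge\sqrt2\,(t_0-d\sqrt n\,r_1)\ge0.9\sqrt2\,t_0>1.2\,t_0.$$

Hence $\|R_{\cdot k}\|_2>r_1$ for every $k\ne1$.

Next replace the first column of $\hat U$ by $X_{\cdot1}$, and replace $\hat w$ by $e_1$. The loss becomes zero and $P$ increases by at most $2d\sqrt n\,r_0$. By minimality, for $c<1/320$,

$$\|R\|_{\hat a}^2\le4\gamma d\sqrt n\,r_0\le80c\,\bar\lambda r_1^2<\bar\lambda r_1^2/4. \tag{20}$$

If $\hat w_1\le1/2$, then $\sum_{k\ne1}\hat a_k\ge\bar\lambda/4$, which contradicts (20). So $\hat w_1>1/2$ and $\hat a_1\ge(1+\lambda)/4$. Now (20) gives $\|R_{\cdot1}\|_2<r_0$, so $(\hat U,\hat w)$ is a local minimizer of (1). Finally,

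$$\|\hat U-U\|_{\hat a}\ge\|E\|_{\hat a}-\|R\|_{\hat a}\ge(0.9-1/40)\sqrt{n\|\hat a\|_1},$$

which gives $\operatorname{Err}\ge1/2$.

**A reduction for (b)–(d).** Let $S$ be the set of all columns in (b) and (c), and the first half in (d). Let $x_\ell\in[-1,2]$ be the mean of column $\ell\in S$. For $w$ supported on $S$, put $a_\ell=w_\ell^2+\lambda w_\ell$ and $t=\sum_{\ell\in S}a_\ell x_\ell/\|a\|_1$. Then

$$F(V,w)-F(t\mathbf 1\mathbf 1^\top,w)=\gamma P(V)-\langle X-t\mathbf 1\mathbf 1^\top,V\rangle_a+\tfrac12\|V-t\mathbf 1\mathbf 1^\top\|_a^2.$$

The linear term involves only the columns in $S$. It vanishes when that submatrix is constant, which is exactly when the penalty restricted to it vanishes. By equivalence of norms, the linear term is at most $\gamma_0P(V)$ in absolute value. Here $\gamma_0$ depends only on $\lambda$, $\Phi$ and the restriction of $\Psi$ to $S$. For $\gamma>\gamma_0$, the unique minimizer of $F(\cdot,w)$ is therefore $t\mathbf 1\mathbf 1^\top$.

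Since $E_{i\ell}^2=E_{i\ell}+2$, a column $\ell\in S$ then has squared residual $n\,g(x_\ell,t)$, where

$$g(x,t)=2+x-2tx+t^2.$$

**Part (b).** The mean squared error is $t^2$, so we may assume $|t|\le1/2$. In that range $g\ge1/4$, and optimality in $w$ gives $\hat w_\ell\propto1/g(x_\ell,t)$. Thus $t$ is a zero of

$$\psi(t)=\frac1p\sum_\ell\frac{x_\ell-t}{g(x_\ell,t)^2},$$

which is Lipschitz on $[-1/2,1/2]$ with an absolute constant. For $x\in[-1,2]$,

$$\frac x{(2+x)^2}=\frac x4-\frac{x^2(4+x)}{4(2+x)^2}\le\frac x4-\frac{3x^2}{32},\qquad\frac{|x|}{(2+x)^2}\le|x|.$$

As $\mathbb Ex_\ell=0$ and $\mathbb Ex_\ell^2=2/n$, we get $\mathbb E\psi(0)\le-3/(16n)$ and $\operatorname{Var}\psi(0)\le2/(np)$. By Chebyshev's inequality, $\psi(0)\le-3/(32n)$ except with probability $2048n/(9p)\le1/2$. On that event, every zero of $\psi$ in $[-1/2,1/2]$ has absolute value at least a constant multiple of $1/n$.

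**Part (c).** Let $m=\min_\ell x_\ell$. For fixed $p$, the variable $\sqrt n\,m$ converges in distribution to the minimum of $p$ independent $N(0,2)$ variables. So for large $p$ and $n\ge n_0(p)$, with probability at least $1/2$,

$$m\le-\sqrt{\log(p)/n}\le-4/n.$$

At a partial minimizer, $2F/n=\|a\|_1(2+t-t^2)$ with $t\in[-1,2]$. Compare a global minimizer with the partial minimizer that puts all weight on a column attaining $m$. This gives $\lambda(2+t-t^2)\le(1+\lambda)(2+m)$. With $\lambda=n$,

$$2|t|\ge t^2-t\ge|m|-2/n\ge|m|/2.$$

Hence $\operatorname{Err}=t^2\ge\log(p)/(16n)$.

**Part (d).** Let $(t\mathbf 1\mathbf 1^\top,\hat w)$ minimize $F$ among points whose weights are supported on $S$. Then $t\in[-1,2]$. For $V$ near $t\mathbf 1\mathbf 1^\top$, the squared column residuals are at most $10n$ on $S$ and at least $40n$ off $S$.

Consider optimal weights for such a $V$ over the whole simplex. Some column of $S$ has weight at most $2/p$. The multiplier in (17), with the squared residuals as coefficients, therefore satisfies

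$$\mu\le10n(4/p+\lambda)<40n\lambda.$$

So these weights vanish off $S$. It follows that $F(V,w)\ge F(t\mathbf 1\mathbf 1^\top,\hat w)$ for all nearby $V$ and all $w$, and the point is a local minimizer. Its mean squared error is at least $(10-t)^2/2\ge32$. ∎
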